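\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fm}{\mathfrak m}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}

\title{Exponential accuracy of one-bit quantization on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the real line, one-bit Sigma-Delta modulation represents bandlimited functions with an error that is exponentially small in the oversampling rate. On a closed domain, the recursion does not return to its initial state and this accuracy is lost. In this paper, we show that on the circle the loss can be confined to a constant. Let $f$ be a real $K$-bandlimited function of amplitude at most $\mu<1$, and let $N=2\lambda K+1$ with $\lambda\ge1$ be any number of equispaced nodes. We prove that there are $N$ signs whose reconstruction with the Dirichlet kernel is within $Ce^{-c\lambda}$ of $f+\delta$, where $\delta$ is a constant with $|\delta|\le 1/N$ and $C,c>0$ depend only on $\mu$. This is optimal up to the values of $C$ and $c$. The same holds for the square-pixel rank-one lattice on the two-dimensional torus and, with $C$ depending on the dimension, for alias-free rank-one lattices of prime size on every torus. These results follow from a general criterion for cyclic one-bit noise shaping. Our proofs establish existence and do not provide a causal or efficient quantizer.
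\end{abstract}

\section{Introduction}

\subsection{One-bit quantization on closed domains}

In \textit{1-bit quantization}, every sample of a signal is replaced by $+1$ or $-1$, and the signal is recovered by a low-pass filter. A single sign carries little information, so accuracy has to come from oversampling. The basic question is how fast the error can decay with the oversampling rate $\lambda$.

In digital halftoning, the signs are black and white dots and the low-pass filter is the human eye. The reconstruction is therefore prescribed, and only the signs are at our disposal. When one prints on a closed surface, there is in addition no boundary into which the accumulated error could be pushed. The circle is the simplest domain on which this difficulty appears.

\subsection{Sigma-Delta modulation and exponential accuracy in the literature}

On the real line, Daubechies and DeVore \cite{DD} constructed stable 1-bit \textit{Sigma-Delta} ($\Sigma\Delta$) schemes of every order. G\"unt\"urk \cite{Gun} obtained an error of $O(2^{-r\lambda})$, and the rate $r\approx0.102$ was reached in \cite{DGK}. Entropy arguments exclude any decay faster than exponential \cite{CD,KW}.

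With finitely many samples, summation by parts leaves boundary terms \cite{BPY}. They can be avoided by changing the reconstruction. Sobolev duals give root-exponential accuracy \cite{KSW}, and beta duals give exponential accuracy \cite{CG}. These duals are not translation invariant, so they do not model a fixed low-pass filter.

Graf, Krahmer and Krause-Solberg \cite{GKK} kept the Dirichlet kernel on the circle. They showed that with $N$ samples an error of order $1/N$ in the mean value is unavoidable, and they proposed to absorb it in a small constant update of the signal. Their second order scheme recovers the updated signal up to $O(N^{-2})$. They left higher orders and other manifolds open. Krahmer and Lupoli \cite{KL} carried the update over to the two-dimensional torus. On a rank-one lattice with $N=M^2+1$ square pixels, their second order scheme has error $O(N^{-1})$.

\subsection{Our motivation and contribution}

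The lower bound of \cite{GKK} concerns only the mean value. We want to know whether the mean value is the only obstruction, that is, whether the updated signal can be represented with the exponential accuracy known from the line. There is an arithmetic reason for doubt. The Fourier coefficients of a bit sequence are sums of $N$-th roots of unity, and for highly composite $N$ almost all of these sums coincide with many others.

Our contributions are as follows. Throughout, the input has amplitude at most $\mu<1$.

1) We give a criterion under which the output of prescribed cyclic filters, applied to the 1-bit quantization error, can be kept bounded (Theorem \ref{thm:shape}). For a fixed number of filters and $N\ge 2/\mu$, the criterion is also necessary up to a constant factor (Proposition \ref{prop:converse}).

2) We deduce that on the circle the updated signal can be represented with error at most $Ce^{-c\lambda}$ for every bandwidth $K$ and every $N=2\lambda K+1$ with $\lambda\ge1$. The constants depend only on $\mu$ (Theorem \ref{thm:exp}). The theorem also covers the lattice of \cite{KL}, where the error is $Ce^{-cN/K^2}$, and alias-free rank-one lattices of prime size in any fixed dimension. All these bounds match the entropy bound up to the constants. For prime $N$ and sufficiently small $\mu$, we obtain $O(2^{-0.24\lambda})$.

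3) We show that after the update the $\Sigma\Delta$ relation of any order $m$ has a 1-bit solution whose state variable is periodic and bounded by $(Cm)^m$ (Theorem \ref{thm:state}). Thus all boundary terms can be removed at once.

These are existence results: the bits are not produced by a recursion. We treat quantization as a lattice covering problem and use methods developed for Fujita's freeness conjecture \cite{AS,Hel,Kaw}. The closest work in this direction is that of Wang and Xue \cite{WX} on the subspace flatness conjecture. They adapt a variational method from a preprint of OpenAI on Fujita's conjecture, and they also point to a proof by Song and Zhang and to work of Reis and Rothvoss. Their covering estimate, which is based on orders of vanishing of Laurent polynomials, loses a factor of about $e\log N$ for a cube. With one bit we cannot afford a factor above $3-\mu$. Three ingredients close this gap: a covering estimate that uses the rotations of the circle, a count of vanishing orders adapted to the cube, and an inequality for cyclotomic resultants.

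\subsection{Organization of the paper}

Section II fixes the setting and lists the results that we quote. Section III proves the covering estimate. In Section IV, we derive the criterion for noise shaping and verify it for low frequencies. Section V contains the results on exponential accuracy and on $\Sigma\Delta$ relations of arbitrary order. We close with open questions in Section VI.

\section{Preliminaries}

\subsection{Analog-to-digital conversion on the circle and on tori}

Let $\mathbb T=\R/2\pi\Z$ and $\Z_N=\Z/N\Z$. For integers $s,K\ge1$, a function on $\mathbb T^s$ is \emph{$K$-bandlimited} if its Fourier coefficients vanish outside $I_K=\{-K,\dots,K\}^s$. All signals are real. A \emph{rank-one lattice} consists of the nodes $t_n=2\pi n\mathbf a/N$, $n\in\Z_N$, where $\mathbf a\in\Z^s$. We always assume that it is \emph{alias-free}, i.e., that $k\mapsto k\cdot\mathbf a \bmod N$ is injective on $I_K$. With the Dirichlet kernel $\varphi^K(t)=\sum_{k\in I_K}e^{ik\cdot t}$, every $K$-bandlimited $f$ then satisfies
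\[
f(t)=\frac1N\sum_{n\in\Z_N}f(t_n)\varphi^K(t-t_n).
\]
The reconstruction from $q\in\{-1,1\}^N$ is
\[
f_q(t):=\frac1N\sum_{n\in\Z_N}q_n\varphi^K(t-t_n).
\]
We write $D:=(2K+1)^s-1$ for the number of nonzero frequencies and $\lambda:=(N-1)/D\ge1$ for the oversampling rate. The circle is the case $s=1$, $\mathbf a=1$, where $N=2\lambda K+1$.

We call $y\in\R^N$ \emph{balanced} if $\sum_ny_n\in N+2\Z$. Every bit sequence is balanced, and every $y$ becomes balanced after a constant update $y_n+\delta$ with $|\delta|\le1/N$.

The usual entropy argument \cite{CD} gives the following benchmark.

\begin{proposition}[Entropy bound]\label{prop:entropy}
For $0<\mu<1$ there is a $K$-bandlimited $f$ with $\|f\|_{L^\infty}\le\mu$ such that $\|f+\delta-f_q\|_{L^\infty}\ge\frac\mu4\,2^{-\lambda}$ for all $q\in\{-1,1\}^N$ and all $\delta\in\R$.
\end{proposition}

\begin{proof}
Suppose not. Subtracting the mean value at most doubles the $L^\infty$ norm. Hence, in the $D$-dimensional space of $K$-bandlimited functions with mean zero, the ball of radius $\mu$ is covered by $2^N$ balls of radius $\frac\mu22^{-\lambda}$. Comparing volumes gives $1\le2^{N-D-\lambda D}=2^{1-D}$, which is false.
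\end{proof}

\subsection{Cyclic filters and rational sets of frequencies}

Put $\omega=e^{-2\pi i/N}$ and $\widehat x(k)=\sum_nx_n\omega^{kn}$, and let $*$ be convolution on $\Z_N$. For real filters $h_1,\dots,h_r\in\R^N$ and $\Omega\subset\Z_N$ we define
\begin{equation}\label{eq:w}
w(k):=\frac12\log\Big(1+\sum_{j=1}^r|\widehat h_j(k)|^2\Big),\qquad w(\Omega):=\sum_{k\in\Omega}w(k).
\end{equation}
Roughly speaking, keeping all $h_j*(y-q)$ bounded means damping the quantization error by the factor $e^{-w(k)}$ at frequency $k$.

We call a nonempty set $\Omega\subset\Z_N\setminus\{0\}$ \emph{rational} if it is invariant under multiplication by the units of $\Z_N$. Equivalently, the numbers $\omega^k$, $k\in\Omega$, are the roots of a product of cyclotomic polynomials. We put
\begin{equation}\label{eq:B}
R(\Omega):=\prod_{k\in\Omega}\ \prod_{l\in\Z_N\setminus\Omega}|\omega^k-\omega^l|,\qquad B(\Omega):=|\Omega|+\log R(\Omega).
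\end{equation}
It will turn out that $B(\Omega)$ measures the total damping available on $\Omega$.

Let $d=|\Omega|$ and $V=|\det(\omega^{kn})_{k\in\Omega,\,0\le n<d}|$. The Vandermonde formula, the identity $\prod_{l\ne k}|\omega^k-\omega^l|=N$, and Hadamard's inequality $V^2\le d^d$ give
\begin{equation}\label{eq:hadamard}
V^2R(\Omega)=N^d,\qquad R(\Omega)\ge(N/d)^d.
\end{equation}

\subsection{Valuations and integrability}

Let $X=(\C\setminus\{0\})^n$, a group with identity $\one=(1,\dots,1)$. Ideals are taken in the ring of Laurent polynomials. We write $I_Z$ for the ideal of a subvariety $Z$, and $\fm$ for the ideal of $\one$.

By a \emph{valuation} we mean $v=c\,\ord_E$, where $c>0$ is rational and $E$ is a prime divisor on a smooth variety with a proper birational morphism to $X$. The \emph{center} $Z(v)$ is the image of $E$ in $X$. The \emph{log discrepancy} is $A(v)=c(1+\ord_E J)>0$, where $J$ is the Jacobian determinant of the morphism. For a nonzero ideal $\fa$, let $v(\fa)=\min_{g\in\fa}v(g)\ge0$. This number is positive if and only if $\fa$ vanishes on $Z(v)$. For example, the order of vanishing $\ord_Z$ along a smooth irreducible subvariety $Z\ne X$ is a valuation with center $Z$ and $A(\ord_Z)=\operatorname{codim}Z$.

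Write $|\fa|^2=\sum|g_i|^2$ for a finite set of generators of $\fa$. For nonzero ideals $\fa_i$ and real numbers $c_i\ge0$, we use the following facts.

\begin{itemize}
\item[(F1)] The function $\prod|\fa_i|^{-2c_i}$ is integrable near $z\in X$ if and only if $\sum c_iv(\fa_i)<A(v)$ for every $v$ with $z\in Z(v)$. See \cite[\S3]{Kol} and \cite[\S9.3]{Laz}.

\item[(F2)] The inequality $\sum c_iv(\fa_i)\le A(v)$ holds for all $v$ if it holds for the components of the normal crossing divisor of one log resolution of $\prod\fa_i$. See \cite[\S3]{Kol}.

\item[(F3)] If $|\sum\fa_i|^{-2c}$ is integrable near $z$, where $c>0$, then so is $\prod|\fa_i|^{-2c_i}$ for some $c_i\ge0$ with $\sum c_i=c$. This follows from the summation formula $\mathcal J((\sum\fa_i)^c)=\sum_{\sum c_i=c}\mathcal J(\prod\fa_i^{c_i})$ for multiplier ideals, due to Takagi \cite{Tak} and Jow and Miller \cite[Corollary 2]{JM}.

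\item[(F4)] Let $\phi$ be plurisubharmonic on $X$ and $\varepsilon>0$. If $\chi$ is smooth and compactly supported and $\int|\bar\partial\chi|^2e^{-\phi}<\infty$, then $\bar\partial U=\bar\partial\chi$ has a solution with $\int|U|^2e^{-\phi}(1+|z|^2)^{-\varepsilon}<\infty$. This is H\"ormander's theorem on the pseudoconvex domain $X$; see \cite[Ch.~VIII, \S6]{Dem}.
\end{itemize}

\section{A covering estimate for lattices with symmetry}

\subsection{Mean order of vanishing}

For a finite nonempty set $P\subset\Z^n$, let $V_P$ be the span of the monomials $z^\alpha$, $\alpha\in P$. Following \cite{FO,BJ}, we put
\[
S_P(v):=\max\Big\{\frac1{|P|}\sum_iv(g_i)\ :\ (g_i)\text{ is a basis of }V_P\Big\}.
\]
The subspaces $\{g\in V_P: v(g)\ge a\}$ form a finite flag. The maximum is attained by every basis \emph{adapted} to $v$, that is, containing a basis of each member of the flag. Any two flags have a common adapted basis; the use of this fact for such averages goes back to \cite{AZ}.

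The \emph{mean order} of $P$ is $\sigma(P):=S_P(\ord_\one)$. It does not change under translations of $P$ or under $GL_n(\Z)$. For a convex body $\mathcal D\subset\R^d$ we put
\[
\sigma_\infty(\mathcal D):=\liminf_{k\to\infty}k^{-1}\sigma(k\mathcal D\cap\Z^d).
\]

\begin{lemma}\label{lem:order}
Let $\mathcal D\subset\R^d$ be a convex body.
\begin{itemize}
\item[(i)] We have $\sigma_\infty(\mathcal D)\ge\frac de\vol(\mathcal D)^{1/d}$.
\item[(ii)] If $\mathcal D\subset[-\ell/2,\ell/2]^d$ and $\vol(\mathcal D)\ge\ell^de^{-\kappa d}$ with $\kappa>0$, then $\sigma_\infty(\mathcal D)\ge \ell d\,\big(\frac12-\sqrt{\kappa/6}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases we may assume $\mathcal D\subset[-\ell/2,\ell/2]^d$. Let $P=k\mathcal D\cap\Z^d$. After multiplication by a monomial, the elements of $V_P$ are polynomials of degree at most $k\ell$ in each variable. Expand them in the monomials $(z-\one)^\alpha$, listed by increasing total degree $|\alpha|$. Gaussian elimination yields a basis whose lowest terms have distinct exponents $\alpha\in[0,k\ell]^d$. The order of a basis element at $\one$ is the corresponding $|\alpha|$. For $a>0$, Jensen's inequality gives
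\[
|P|\,e^{-a\sigma(P)/k}\le\Big(\sum_{0\le j\le k\ell}e^{-aj/k}\Big)^d.
\]
Dividing by $k^d$ and letting $k\to\infty$, we get
\[
\vol(\mathcal D)\,e^{-a\sigma_\infty(\mathcal D)}\le\Big(\int_0^\ell e^{-ax}\,dx\Big)^d.
\]
For (i), bound the integral by $1/a$ and take $a=e\vol(\mathcal D)^{-1/d}$. For (ii), use $\sinh x\le xe^{x^2/6}$ to bound it by $\ell\exp(-a\ell/2+a^2\ell^2/24)$, and take $a\ell=\sqrt{24\kappa}$.
\end{proof}

\subsection{Admissible combinations}

A \emph{combination} is a finite formal sum $S=\sum_i\theta_iS_{P_i}$ with real $\theta_i\ge0$. We associate with it the polytope $\cQ(S)=\sum_i\theta_i\conv P_i$. We say that $S$ is \emph{admissible} if $S(v)\le A(v)$ for all valuations $v$. In that case, $v$ is \emph{tight} if $S(v)=A(v)$.

Each $V_P$ is preserved by the translations of the group $X$. Hence both $S$ and $A$ are translation invariant. We need four lemmas. The first uses the summation formula in the manner of Xu and Zhuang \cite{XZ}.

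\begin{lemma}\label{lem:sum}
Let $S$ be a combination, let $v_1,v_2$ be valuations whose centers contain $\one$, and let $\fa_i$ be finitely many nonzero ideals. Then there is a valuation $v$ whose center contains $\one$ such that
\[
(A-S)(v)\le(A-S)(v_1)+(A-S)(v_2)\qquad\text{and}\qquad v(\fa_i)\ge v_1(\fa_i)+v_2(\fa_i)\ \text{ for all }i.
\]
\end{lemma}

\begin{proof}
For each $V_P$ occurring in $S$, choose a basis adapted to both $v_1$ and $v_2$. Add the principal ideals of its elements to the list $(\fa_i)$, and add $I_{Z(v_1)}$ as well. It now suffices to find $v$ with the inequalities for the ideals and with $A(v)\le A(v_1)+A(v_2)$, since the former imply $S(v)\ge S(v_1)+S(v_2)$.

Put $a_i=v_1(\fa_i)+v_2(\fa_i)$ and discard the ideals with $a_i=0$. At least one ideal remains. Choose an integer $L\ge1$ such that all $L/a_i$ are integers, and put
\[
\fb_i=\fa_i^{L/a_i},\qquad \fb=\sum_i\fb_i,\qquad c=\frac{A(v_1)+A(v_2)}L.
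\]
Whenever $c_i\ge0$ and $\sum c_i=c$, we have
\[
\sum_ic_iv_1(\fb_i)+\sum_ic_iv_2(\fb_i)=A(v_1)+A(v_2).
\]
So the condition in (F1) fails for $v_1$ or for $v_2$, and $\prod|\fb_i|^{-2c_i}$ is not integrable near $\one$. By (F3), neither is $|\fb|^{-2c}$. By (F1), some $v$ with $\one\in Z(v)$ satisfies $c\,v(\fb)\ge A(v)$. Rescale it so that $v(\fb)=L$. Then $A(v)\le cL$, and $v(\fb_i)\ge L$ gives $v(\fa_i)\ge a_i$.
\end{proof}

\begin{lemma}\label{lem:finite}
Given $P_1,\dots,P_m$, there is a finite set of valuations such that a combination $\sum_i\theta_iS_{P_i}$ is admissible as soon as $\sum_i\theta_iS_{P_i}\le A$ holds on this set.
\end{lemma}

\begin{proof}
Let $Y$ be the variety of all choices of one basis in each $V_{P_i}$. For $y\in Y$, let $G_{i,y}$ be the product of the elements of the $i$-th basis. Admissibility means that
\begin{equation}\label{eq:test}
\sum_i\frac{\theta_i}{|P_i|}\,v(G_{i,y})\le A(v)\qquad\text{for all $y$ and all $v$.}
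\end{equation}
Let $Y'\subset Y$ be a smooth irreducible locally closed subvariety. Take a log resolution of the function $\prod_iG_{i,y}(z)$ on $X\times Y'$ that is an isomorphism outside its zero set. By generic smoothness, the resolution and all strata of its normal crossing divisor are smooth over a dense open subset of $Y'$. Over each $y$ in this subset it restricts to a log resolution of $\prod_iG_{i,y}$, with the same multiplicities and log discrepancies.

By Noetherian induction, we obtain a log resolution for every $y\in Y$ such that, altogether, only finitely many vectors $(A(v),v(G_{1,y}),\dots,v(G_{m,y}))$ arise from the components. For each of these vectors choose one valuation that realizes it. Since $S_{P_i}(v)\ge v(G_{i,y})/|P_i|$, the inequality at the chosen valuations implies \eqref{eq:test} for all components. By (F2) it implies \eqref{eq:test} in general.
\end{proof}

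A finite group $\Gamma\subset GL_n(\Z)$ acts on $X$ by group automorphisms, and hence on valuations. Sums of the form $\sum_{\gamma\in\Gamma}S_{\gamma P}$ are $\Gamma$-invariant. The next lemma is a version of the minimal center argument of \cite{Kaw,Zhu}.

\begin{lemma}\label{lem:center}
Let $S$ be admissible and $\Gamma$-invariant, and suppose that it has a tight valuation. Then among the centers of tight valuations that contain $\one$ there is a smallest one, $Z(S)$. It is a $\Gamma$-invariant subtorus of $X$.
\end{lemma}

\begin{proof}
By translation invariance, some tight center contains $\one$. Let $Z$ be such a center of least dimension, and let $Z'$ be any other. Lemma \ref{lem:sum}, applied with $I_Z$ and $I_{Z'}$, gives a tight valuation whose center contains $\one$ and lies in $Z\cap Z'$. Centers are irreducible, so this center equals $Z$. Thus $Z\subset Z'$.

For $z\in Z$ and $\gamma\in\Gamma$, the sets $z^{-1}Z$ and $\gamma Z$ are tight centers that contain $\one$ and have the same dimension as $Z$. So both equal $Z$. Therefore $Z$ is a $\Gamma$-invariant irreducible closed subgroup.
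\end{proof}

If $S$ has no tight valuation, we put $Z(S)=X$.

\begin{lemma}\label{lem:cover}
If $S$ is admissible and has a tight valuation with center $\{\one\}$, then $\cQ(S)+\Z^n=\R^n$.
\end{lemma}

\begin{proof}
Let $v$ be this valuation. Write $S=\sum_i\theta_iS_{P_i}$ and choose bases $(g_{ij})_j$ of the $V_{P_i}$ adapted to $v$. Given $0<\varepsilon<1$, choose $0<\varepsilon'<\varepsilon$ with $\varepsilon'A(v)\le\varepsilon v(\fm)$, and put
\[
\psi(z)=(1-\varepsilon')\sum_{i,j}\frac{\theta_i}{|P_i|}\log|g_{ij}(z)|+\varepsilon\log|z-\one|.
\]
By (F1) and admissibility, $e^{-2\psi}$ is locally integrable on $X\setminus\{\one\}$. It is not integrable near $\one$, because $(1-\varepsilon')S(v)+\varepsilon v(\fm)\ge A(v)$.

Fix $x\in\R^n$ and write $z_j=e^{\xi_j+i\vartheta_j}$. The function $\phi=2\psi+2\sum_j(1-x_j)\xi_j$ is plurisubharmonic. Let $\chi$ be smooth, compactly supported and equal to $1$ near $\one$, and let $U$ be given by (F4). Then $F=\chi-U$ is holomorphic on $X$. It is nonzero, since the weighted integral in (F4) is finite for $U$ and infinite for $\chi$.

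Let $h$ be the support function of $\cQ_\varepsilon=(1-\varepsilon')\cQ(S)+2\varepsilon\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. Estimating each Laurent polynomial by its largest monomial gives
\[
2\psi(z)+\varepsilon\log(1+|z|^2)\le2h(\xi)+\mathrm{const}.
\]
Lebesgue measure on $X$ is $e^{2\sum\xi_j}\,d\xi\,d\vartheta$. Hence $U$, and therefore also $F$, is square integrable with respect to $e^{2\langle x,\xi\rangle-2h(\xi)}\,d\xi\,d\vartheta$. Let $z^\alpha$ occur in the Laurent series of $F$. Parseval's identity in $\vartheta$ yields
\[
\int_{\R^n}e^{2\langle x+\alpha,\xi\rangle-2h(\xi)}\,d\xi<\infty.
\]
If $x+\alpha$ were not in $\cQ_\varepsilon$, the exponent would be positive on an open cone. Thus $x\in\cQ_\varepsilon+\Z^n$. Since $\cQ(S)+\Z^n$ is closed, the claim follows as $\varepsilon\to0$.
\end{proof}

\subsection{The covering estimate}

We now enlarge $S$ step by step until $Z(S)$ is a point. To bound the total cost, we use a form of Helmke's local discrepancy \cite{Hel}.

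\begin{proposition}[Covering with symmetry]\label{prop:cover}
Let $\Gamma\subset GL_n(\Z)$ be a finite group and let $\cC\subset\R^n$ be a convex body containing $0$. Let $\beta:(0,n]\to(0,\infty)$ be nondecreasing with $\int_0^n dx/\beta(x)\le1$. Suppose that for every surjective homomorphism $\rho:\Z^n\to\Z^d$, $d\ge1$, with $\Gamma$-invariant kernel there are a finite set $P\subset\Z^n$, on which $\rho$ is injective, and a number $\tau>0$ such that
\begin{equation}\label{eq:hyp}
\frac\tau{|\Gamma|}\sum_{\gamma\in\Gamma}\conv(\gamma P)\subset\cC\qquad\text{and}\qquad\tau\,\sigma(\rho P)\ge\beta(d).
\end{equation}
Then $\cC+\Z^n=\R^n$.
\end{proposition}

\begin{proof}
For a combination $S$, put
\[
b(S):=\inf\{(A-S)(v)\ :\ v(\fm)\ge1\}.
\]
This is nonnegative if $S$ is admissible. Let $S$ be admissible and $\Gamma$-invariant, and suppose that $Z=Z(S)$ has dimension $d\ge1$. If $Z\ne X$, let $v_Z$ be a tight valuation with center $Z$. Its positive rational multiples are tight as well.

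\emph{Step 1: $b(S)\le d$.} Choose monomial coordinates in which $Z=\{z_{d+1}=\dots=z_n=1\}$, and let $Z^\perp=\{z_1=\dots=z_d=1\}$. Then $(A-S)(\ord_{Z^\perp})\le d$, which settles the case $Z=X$. Otherwise, apply Lemma \ref{lem:sum} to $\ord_{Z^\perp}$ and a large multiple of $v_Z$. We get $v$ with $(A-S)(v)\le d$, $v(I_{Z^\perp})\ge1$ and $v(I_Z)\ge1$. Since $\fm=I_{Z^\perp}+I_Z$, we have $v(\fm)\ge1$.

\emph{Step 2: a combination that lowers $b$.} Restriction of monomials to $Z$ defines a surjection $\rho:\Z^n\to\Z^d$ with $\Gamma$-invariant kernel. Take $P$ and $\tau$ as in \eqref{eq:hyp} and put
\[
S'=\frac\tau{|\Gamma|}\sum_{\gamma\in\Gamma}S_{\gamma P},
\]
so that $\cQ(S')\subset\cC$. We claim that
\begin{equation}\label{eq:drop}
b(S+\theta S')\le b(S)-\theta\beta(d)\qquad\text{for all }\theta\ge0.
\end{equation}
Each $\gamma$ induces an automorphism of $\Z^d$. So $\rho$ is injective on $\gamma P$, and $\sigma(\rho\gamma P)=\sigma(\rho P)$. Restriction to $Z$ is therefore an isomorphism from $V_{\gamma P}$ onto $V_{\rho\gamma P}$. It follows that $V_{\gamma P}$ has a basis $g_i\in\fm^{o_i}+I_Z$ in which the integers $o_i$ have mean $\sigma(\rho P)$. Let $o$ be the largest of these integers, over all $i$ and $\gamma$.

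Take any $v_1$ with $v_1(\fm)\ge1$. If $Z\neq X$, Lemma \ref{lem:sum}, applied to $v_1$ and a large multiple of $v_Z$, gives $v$ with
\[
(A-S)(v)\le(A-S)(v_1),\qquad v(\fm)\ge1,\qquad v(I_Z)\ge o.
\]
If $Z=X$, then $I_Z=0$ and we take $v=v_1$. In both cases $v(g_i)\ge o_i$, so $S'(v)\ge\tau\sigma(\rho P)\ge\beta(d)$. Taking the infimum over $v_1$ proves \eqref{eq:drop}.

\emph{Step 3: the center shrinks.} By \eqref{eq:drop}, the closed set of $\theta\ge0$ for which $S+\theta S'$ is admissible is bounded. Let $\theta$ be its maximum and put $S^+=S+\theta S'$. Some valuation $v'$ from the finite set of Lemma \ref{lem:finite} is tight for $S^+$ and has $S'(v')>0$, since otherwise $\theta$ could be increased. After a translation, $\one\in Z(v')$.

No nonzero element of any $V_{\gamma P}$ vanishes on $Z$. So $S'(v')>0$ implies $Z\not\subset Z(v')$. If $Z\ne X$, then $v_Z$ remains tight, because $S\le S^+\le A$. Hence
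\[
Z(S^+)\subset Z\cap Z(v')\subsetneq Z.
\]
Moreover, $\beta(x)\le\beta(d)$ for $x\le b(S)$ by Step 1, so \eqref{eq:drop} gives
\begin{equation}\label{eq:cost}
\theta\le\int_{b(S^+)}^{b(S)}\frac{dx}{\beta(x)}.
\end{equation}

\emph{Step 4: iteration.} Start with $S=0$ and repeatedly pass from $S$ to $S^+$. After at most $n$ steps we have $Z(S)=\{\one\}$. The intervals in \eqref{eq:cost} lie in $[0,n]$ and do not overlap, so the numbers $\theta$ add up to at most $1$. Since $\cC$ is convex and contains $0$, the final combination satisfies $\cQ(S)\subset\cC$. Lemma \ref{lem:cover} completes the proof.
\end{proof}

\section{One-bit noise shaping on the circle}

\subsection{The lattice of bit flips}

Let $N\ge2$. Two bit sequences with the same sum differ by twice an element of
\[
\cL:=H\cap\Z^N,\qquad\text{where }H:=\Big\{x\in\R^N:\sum_nx_n=0\Big\}.
\]
We will apply Proposition \ref{prop:cover} to $\cL\cong\Z^{N-1}$, with $\Gamma$ the group of the $N$ cyclic shifts.

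For $1\le d\le N-1$, let $H_d$ consist of the vectors in $H$ supported in $\{0,\dots,d\}$. The lattice $\cL_d=H_d\cap\Z^N$ has covolume $\sqrt{d+1}$, and the coordinates $x_0,\dots,x_{d-1}$ identify it with $\Z^d$. For a rational set $\Omega$, let $U_\Omega=\{x\in\R^N:\supp\widehat x\subset\Omega\}$.

\begin{lemma}\label{lem:quot}
Let $\rho:\cL\to\Z^d$, $d\ge1$, be a surjective homomorphism with shift-invariant kernel.
\begin{itemize}
\item[(i)] $\rho$ maps $\cL_d$ isomorphically onto $\Z^d$.
\item[(ii)] Up to a linear isomorphism, $\rho$ is the orthogonal projection onto $U_\Omega$ for a rational set $\Omega$ with $|\Omega|=d$. Every rational set arises in this way. The covolume of the projection of $\cL$ lies between $R(\Omega)^{-1/2}$ and $2^dR(\Omega)^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The shifts $e_{n+1}-e_n$ of $e_1-e_0$ generate $\cL$. The shift acts on $\Z^d$ with a monic integer characteristic polynomial of degree $d$. By the Cayley--Hamilton theorem, the images of $e_{n+1}-e_n$, $0\le n<d$, already generate $\Z^d$. So they form a basis, which proves (i).

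The shift has simple eigenvalues on $H$, namely the $N$-th roots of unity other than $1$. Its invariant subspaces defined over $\mathbb Q$ correspond to the factors over $\mathbb Q$ of its characteristic polynomial. So the nonzero ones are exactly the $U_\Omega$. We apply this to the orthogonal complement of $\ker\rho$ in $H$. In the unitary Fourier coordinates $N^{-1/2}\widehat x(k)$, $k\in\Omega$, the basis from (i) has the matrix $\big(N^{-1/2}(\omega^k-1)\omega^{kn}\big)$. By \eqref{eq:hadamard}, its determinant has modulus
\[
R(\Omega)^{-1/2}\prod_{k\in\Omega}|1-\omega^k|.
\]
The last product is a positive integer, and it is at most $2^d$.
\end{proof}

Given filters $h_1,\dots,h_r$, a side length $\ell>0$ and $0<\varepsilon\le1$, we put
\[
\cC_\varepsilon:=\big\{x\in H:\ \|x\|_{\infty}\le\ell/2,\ \ \|h_j*x\|_{\infty}\le\varepsilon\ell/2\ \text{ for all }j\big\}.
\]
We abbreviate $\cC:=\cC_1$ and $W:=w(\Z_N\setminus\{0\})$. These bodies are shift invariant.

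\begin{lemma}\label{lem:vol}
For every $d$-dimensional subspace $U\subset H$ we have $\vol(\cC_\varepsilon\cap U)\ge\ell^de^{-W/\varepsilon^2}$. For every rational set $\Omega$ we have $\vol(\cC\cap U_\Omega)\ge\ell^{|\Omega|}e^{-w(\Omega)}$.
\end{lemma}

\begin{proof}
The map $Tx=(x,\varepsilon^{-1}h_1*x,\dots,\varepsilon^{-1}h_r*x)$ takes $\cC_\varepsilon\cap U$ onto a $d$-dimensional central section of a cube of side $\ell$. By Vaaler's theorem \cite{Vaa}, every such section has volume at least $\ell^d$. The singular values of $T$ on $H$ are $(1+\varepsilon^{-2}\sum_j|\widehat h_j(k)|^2)^{1/2}$, $k\neq0$. By Bernoulli's inequality they lie between $1$ and $e^{w(k)/\varepsilon^2}$. So $T$ expands volumes on $U$ by at most $e^{W/\varepsilon^2}$. For $\varepsilon=1$ and $U=U_\Omega$, the expansion factor is exactly $e^{w(\Omega)}$.
\end{proof}

\subsection{A criterion for noise shaping}

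For $0<\mu<1$, put
\[
\kappa_\mu:=\frac32\Big(\frac{1-\mu}{3-\mu}\Big)^2.
\]

\begin{theorem}[Cyclic 1-bit noise shaping]\label{thm:shape}
For every $0<\mu<1$ there is $c_\mu>0$ with the following property. Let $N\ge2$, and let $h_1,\dots,h_r\in\R^N$ satisfy one of the conditions
\begin{itemize}
\item[(i)] $w(\Omega)\le c_\mu B(\Omega)$ for every rational set $\Omega$;
\item[(ii)] $N$ is prime and $W<\kappa_\mu(N-1)-\frac12\log N$.
\end{itemize}
Then for every balanced $y$ with $\|y\|_{\infty}\le\mu$ there is $q\in\{-1,1\}^N$ such that
\begin{equation}\label{eq:shape}
\sum_nq_n=\sum_ny_n\qquad\text{and}\qquad\|h_j*(y-q)\|_{\infty}\le3\quad\text{for all }j.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to prove $\cC+\cL=H$ for some $\ell<3-\mu$. Indeed, let $q^0$ be a bit sequence with the same sum as $y$. Then $(y-q^0)/2-\alpha\in\cC$ for some $\alpha\in\cL$. The vector $q=q^0+2\alpha$ satisfies \eqref{eq:shape}. Its entries are odd integers of modulus at most $\mu+\ell<3$, so they equal $\pm1$.

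\emph{Case (ii).} Put $d=N-1$ and $\kappa=(W+\frac12\log N)/d$. We have $\kappa<\kappa_\mu=6(\frac12-\frac1{3-\mu})^2$, so we can choose $\ell<3-\mu$ with $\ell(\frac12-\sqrt{\kappa/6})>1$. In the coordinates $x_0,\dots,x_{d-1}$, the body $\cC$ lies in $[-\ell/2,\ell/2]^d$. By Lemma \ref{lem:vol}, its volume in these coordinates is at least $\ell^de^{-\kappa d}$. Lemma \ref{lem:order}(ii) gives $\sigma_\infty(\cC)>d$.

The only rational set is $\Z_N\setminus\{0\}$, so every $\rho$ in Proposition \ref{prop:cover} is an isomorphism. The proposition applies with $\beta\equiv d$, $P=k\cC\cap\cL$ and $\tau=1/k$ for large $k$.

\emph{Case (i).} Fix $\ell\in(2,3-\mu)$, and then $\varepsilon>0$ so small that
\[
16\varepsilon^{1/4}+\frac2{(1-\varepsilon)\ell}\le1.
\]
Both numbers depend only on $\mu$. The function
\[
\beta(x)=\begin{cases}\frac14x^{3/4}N^{1/4},&x<\varepsilon N,\\[2pt] \frac12(1-\varepsilon)\ell N,&x\ge\varepsilon N\end{cases}
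\]
is nondecreasing, and $\int_0^{N-1}dx/\beta(x)\le1$. Since $R(\Z_N\setminus\{0\})=N$, condition (i) implies $W\le2c_\mu N$. We verify \eqref{eq:hyp} for a given $\rho:\cL\to\Z^d$, assuming that $c_\mu$ is small and $N\ge N_0(\mu)$.

Suppose first that $d\ge\varepsilon N$. Take
\[
P=k(\cC_\varepsilon\cap H_d)\cap\cL,\qquad\tau=\frac N{(d+1)k}.
\]
By Lemma \ref{lem:quot}(i), $\rho$ is injective on $P$, and $\sigma(\rho P)$ can be computed in the coordinates $x_0,\dots,x_{d-1}$ of $\cL_d$. A point of the Minkowski sum in \eqref{eq:hyp} has the form
\[
x=\frac1{d+1}\sum_{\gamma\in\Gamma}\gamma x^\gamma,\qquad x^\gamma\in\cC_\varepsilon\cap H_d.
\]
At most $d+1$ summands contribute to each coordinate, so $\|x\|_\infty\le\ell/2$. Also $\|h_j*x\|_\infty\le\frac N{d+1}\cdot\frac{\varepsilon\ell}2\le\frac\ell2$. Hence $x\in\cC$.

By Lemma \ref{lem:vol}, the body $\cC_\varepsilon\cap H_d$ satisfies the assumptions of Lemma \ref{lem:order}(ii) with
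\[
\kappa=\frac{2c_\mu}{\varepsilon^3}+\frac{\log N}{2\varepsilon N}.
\]
Therefore
\[
\liminf_{k\to\infty}\tau\sigma(\rho P)\ge\frac d{d+1}\,\ell N\Big(\frac12-\sqrt{\kappa/6}\Big).
\]
This exceeds $\beta(d)$ if $c_\mu$ is small and $N_0$ is large in terms of $\varepsilon$.

Suppose now that $d<\varepsilon N$, and let $\Omega$ be as in Lemma \ref{lem:quot}(ii). The projection of $\cC$ contains $\cC\cap U_\Omega$. We may assume $c_\mu\le\frac14$. By Lemmas \ref{lem:quot} and \ref{lem:vol} and by \eqref{eq:hadamard}, the body $\rho\cC\subset\R^d$ satisfies
\[
\vol(\rho\cC)\ge(\ell/2)^dR(\Omega)^{1/2}e^{-w(\Omega)}\ge R(\Omega)^{1/4}e^{-d/4}\ge\Big(\frac N{ed}\Big)^{d/4}.
\]
Lemma \ref{lem:order}(i) gives $\sigma_\infty(\rho\cC)\ge e^{-5/4}d^{3/4}N^{1/4}>\beta(d)$.

Choose $k_0$ such that $k_0\cC$ contains a fundamental parallelepiped of the lattice $\ker\rho$. Then every point of $k\rho\cC\cap\Z^d$ has a preimage in $(k+k_0)\cC\cap\cL$. Let $P$ consist of one such preimage for each point, and put $\tau=1/(k+k_0)$. Since $\cC$ is convex and shift invariant, \eqref{eq:hyp} holds for large $k$. Proposition \ref{prop:cover} now settles the case $N\ge N_0$.

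Finally, let $N<N_0$. Then $w(k)\le2c_\mu N_0$ for $k\ne0$. After decreasing $c_\mu$, we have $|\widehat h_j(k)|\le N_0^{-1/2}$ for $k\neq0$. By Parseval's identity, $q=q^0$ satisfies \eqref{eq:shape}.
\end{proof}

Apart from the constant, condition (i) cannot be weakened.

\begin{proposition}[Converse]\label{prop:converse}
Let $0<\mu<1$ and $N\ge2/\mu$. Suppose that \eqref{eq:shape} has a solution $q\in\{-1,1\}^N$ for every balanced $y$ with $\|y\|_\infty\le\mu$. Then $w(\Omega)\le C\,B(\Omega)$ for every rational set $\Omega$, where $C$ depends only on $\mu$ and $r$.
\end{proposition}

\begin{proof}
Take $\ell=3$ and a constant balanced vector $y^0$ with $\|y^0\|_\infty\le1/N$. Applying the assumption to $y^0+2x$, we see that a fixed translate of $\cC+\cL$ contains all $x\in H$ with $\|x\|_\infty\le\mu/4$. Rounding partial sums shows that every point of $H$ is within distance $1$ of $\cL$ in the maximum norm. Hence $L\cC+\cL=H$ for $L=\lceil4/\mu\rceil$.

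Let $d=|\Omega|$. By Lemma \ref{lem:quot}(ii), the projection of $L\cC$ onto $U_\Omega$ has volume at least $R(\Omega)^{-1/2}$. On the other hand, every $x\in\cC$ satisfies
\[
\frac1N\sum_{k\in\Omega}e^{2w(k)}|\widehat x(k)|^2\le\frac94(r+1)N.
\]
So this volume is at most $(C_1N/d)^{d/2}e^{-w(\Omega)}$ with $C_1=C_1(\mu,r)$. By \eqref{eq:hadamard}, we get $w(\Omega)\le\log R(\Omega)+\frac d2\log C_1$.
\end{proof}

\subsection{Low frequencies in rational sets}

To use Theorem \ref{thm:shape}, we must bound the number of low frequencies in a rational set. The term $|\Omega|$ in $B(\Omega)$ does not suffice. For instance, the set of units of $\Z_N$ contains the frequency $1$ and can have density of order $1/\log\log N$. We show that the resultant $R(\Omega)$ always makes up for this.

Let $\mathcal O$ be $\Z$ or $\Z[i]$, and let $\iota:\mathcal O\to\Z_N$ be a unital ring homomorphism. In this subsection, $k,l,m,g,p$ denote nonzero ideals of $\mathcal O$, the ideal $p$ is prime, and $\|k\|$ is the index of $k$. For the circle only $\mathcal O=\Z$ is needed, and then these are simply positive integers. Let $\Lambda(p^j)=\log\|p\|$ for $j\ge1$, and $\Lambda=0$ on all other ideals. In both rings we have the classical estimates of Chebyshev and Mertens,
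\begin{equation}\label{eq:CM}
\sum_{\|m\|\le x}\Lambda(m)\le Cx,\qquad\prod_{\|p\|\le x}\big(1-\|p\|^{-1}\big)^{-1}\le C\log(2x)\qquad(x\ge1).
\end{equation}

\begin{lemma}\label{lem:arith}
Let $\Omega$ be a rational set. Put $F(k)=1$ if $\iota$ maps a generator of $k$ into $\Omega$, and $F(k)=0$ otherwise. There is an absolute constant $C_0\geq1$ such that
\[
\sum_{\|k\|\le L}F(k)\le C_0\,\frac LN\,B(\Omega)\qquad\text{for }1\le L\le N.
\]
\end{lemma}

\begin{proof}
Here $C$ denotes absolute constants. Let $\mathfrak n=\ker\iota$. Since $\Omega$ is rational, $F(k)$ depends only on $\gcd(k,\mathfrak n)$. Since $\mathcal O/\mathfrak n\cong\Z_N$, the map $g\mapsto\|g\|$ identifies the divisors of $\mathfrak n$ with those of $N$, and primes correspond to primes.

\emph{Step 1: a formula for $B(\Omega)$.} Consider the random ideal $Y=\prod_{\|p\|\le N}p^{\xi_p}$. The exponents are independent, and $\xi_p=j\ge0$ with probability $(1-\|p\|^{-1})\|p\|^{-j}$. Then $\gcd(Y,\mathfrak n)=g$ with probability $\phi(N/\|g\|)/N$, where $\phi$ is Euler's function. In particular, $\E F(Y)=|\Omega|/N$. Put
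\[
G_m(k)=|F(mk)-F(k)|,\qquad\mathcal E=\sum_m\frac{\Lambda(m)}{\|m\|}\,\E G_m(Y),
\]
where $m$ runs over the powers of the primes with $\|p\|\le N$. The event $m\mid Y$ has probability $1/\|m\|$, and conditionally on it $Y/m$ is distributed like $Y$. Thus
\begin{align*}
\mathcal E&=\E\sum_{m\mid Y}\Lambda(m)\,|F(Y)-F(Y/m)|\\
&=\frac1N\sum_{g\mid\mathfrak n}\phi\Big(\frac N{\|g\|}\Big)\sum_{m\mid g}\Lambda(m)\,|F(g)-F(g/m)|.
\end{align*}
For the second equality, let $g=\gcd(Y,\mathfrak n)$. As $j$ runs from $1$ to $\xi_p$, the ideal $\gcd(Y/p^j,\mathfrak n)$ takes each value $g/p^{j'}$ with $j'\ge1$ and $p^{j'}\mid g$ exactly once, and otherwise equals $g$.

For integers $a<a'$, the resultant of the cyclotomic polynomials $\Phi_a$ and $\Phi_{a'}$ has modulus $\exp(\phi(a)\Lambda(a'/a))$ if $a\mid a'$, with $\Lambda$ taken in $\Z$, and modulus $1$ otherwise \cite{Apo}. The number $R(\Omega)$ is the product of these moduli over all pairs of divisors of $N$ for which exactly one of the two polynomials has its roots indexed by $\Omega$. Taking $a=N/\|g\|$ and $a'=a\|m\|$, we find $\mathcal E=N^{-1}\log R(\Omega)$. So
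\begin{equation}\label{eq:energy}
\E F(Y)+\mathcal E=B(\Omega)/N.
\end{equation}

\emph{Step 2: inserting the large primes.} List the primes with $\|p\|\le N$ by nondecreasing norm. Consider an initial segment of the list that contains all primes of norm at most $L$ and only primes of norm at most $x$. Let $Y'$ be the factor of $Y$ formed by the remaining primes. The ideal $Y/Y'$ is independent of $Y'$. By \eqref{eq:CM}, it equals a given $k$ with $\|k\|\le L$ with probability at least $(C\|k\|\log(2x))^{-1}$. Hence, for every function $G\ge0$,
\begin{equation}\label{eq:density}
\sum_{\|k\|\le L}\frac{\E G(kY')}{\|k\|}\le C\log(2x)\,\E G(Y).
\end{equation}
Let $Y_*$ be the factor of $Y$ formed by the primes of norm greater than $L$, and let $Y_p$ be the factor formed by the primes listed after $p$. Inserting the primes one at a time, starting with the last, gives
\[
F(k)\le\E F(kY_*)+\sum_{L<\|p\|\le N}\ \sum_{j\ge1}\|p\|^{-j}\,\E G_{p^j}(kY_p).
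\]
We sum over $\|k\|\le L$. In the last term we use $1\le L/\|k\|$, then \eqref{eq:density} with $x=\|p\|$, and then $\log(2\|p\|)\le2\Lambda(p^j)$. This yields
\begin{equation}\label{eq:large}
\sum_{\|k\|\le L}F(k)\le\sum_{\|k\|\le L}\E F(kY_*)+CL\mathcal E.
\end{equation}

\emph{Step 3: removing one small prime power.} We use the identity $\log\|k\|=\sum_{m\mid k}\Lambda(m)$, as in the classical bounds for sums of multiplicative functions \cite{HR}. Together with $F(mk)\le F(k)+G_m(k)$ and \eqref{eq:CM}, it gives
\begin{align*}
\log(2L)\sum_{\|k\|\le L}F(kY_*)
&\le\sum_{\|k\|\le L}F(kY_*)\log\frac{2L}{\|k\|}+\sum_{\|ml\|\le L}\Lambda(m)\big(F(lY_*)+G_m(lY_*)\big)\\
&\le CL\sum_{\|l\|\le L}\frac1{\|l\|}\Big(F(lY_*)+\sum_{\|m\|\le L}\frac{\Lambda(m)}{\|m\|}G_m(lY_*)\Big).
\end{align*}
By \eqref{eq:density} with $x=L$, the expectation of the right-hand side is at most $CL\log(2L)(\E F(Y)+\mathcal E)$. We divide by $\log(2L)$ and combine the result with \eqref{eq:large} and \eqref{eq:energy}.
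\end{proof}

\section{Accuracy after the constant update}

\subsection{Exponential accuracy}

We can now state our main result.

\begin{theorem}[Exponential accuracy with one bit]\label{thm:exp}
Let $0<\mu<1$ and consider one of the following sets of nodes:
\begin{itemize}
\item[(a)] any number $N\ge2K+1$ of equispaced nodes on the circle;
\item[(b)] the rank-one lattice on $\mathbb T^2$ with $\mathbf a=(1,M)$, $N=M^2+1$ and $M\ge2K+1$;
\item[(c)] an alias-free rank-one lattice on $\mathbb T^s$ with $N$ prime.
\end{itemize}
Then for every $K$-bandlimited $f$ with $\|f\|_{L^\infty}\le\mu$ there are $q\in\{-1,1\}^N$ and a constant $\delta$ with $|\delta|\le1/N$ such that
\[
\|f+\delta-f_q\|_{L^\infty}\le Ce^{-c\lambda}.
\]
In cases (a) and (b), the constants $C,c>0$ depend only on $\mu$. In case (c), one can take any $c\in(0,\kappa_\mu)$, and $C$ depends only on $\mu$, $c$ and $s$.
\end{theorem}

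\begin{proof}
The lattice in (b) is alias-free by \cite[Proposition 4.1]{KL}. Choose $|\delta|\le1/N$ such that $y_n=f(t_n)+\delta$ is balanced. Fix $\mu'\in(\mu,1)$, in case (c) so close to $\mu$ that $c<\kappa_{\mu'}$. Every $q$ has error at most $N+2$, and $\lambda\le N$. By enlarging $C$, we may therefore assume that $N$ is large. In particular, $\|y\|_\infty\le\mu'$. The error is the $K$-bandlimited function
\[
E(t)=f(t)+\delta-f_q(t)=\frac1N\sum_n(y_n-q_n)\varphi^K(t-t_n).
\]

We first reduce its supremum to a bounded number of filters. The dual of the lattice $\Z^s+\Z\mathbf a/N$ is $\{k\in\Z^s:k\cdot\mathbf a\equiv0 \bmod N\}$. It has no nonzero vector of length at most $2K$, because the nodes are alias-free. The product of the covering radius of a lattice in $\R^s$ and the length of a shortest nonzero dual vector is at most $s/2$ \cite{Ban}. So every point of $\mathbb T^s$ is within distance $\pi s/(2K)$ of a node.

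Hence there are offsets $\tau_1,\dots,\tau_r$, with $r$ depending only on $s$, such that every point is within $\ell^1$-distance $1/(2K)$ of some $t_n+\tau_j$. Bernstein's inequality $\|\partial_iE\|_{L^\infty}\le K\|E\|_{L^\infty}$ gives
\begin{equation}\label{eq:net}
\|E\|_{L^\infty}\le2\max_{n,j}|E(t_n+\tau_j)|.
\end{equation}
Define
\[
(h_j)_n=\frac{\varphi^K(t_n+\tau_j)}{\eta N},\qquad\eta=\Big(\frac r{e^{2c\lambda}-1}\Big)^{1/2}.
\]
Then $(h_j*(y-q))_n=\eta^{-1}E(t_n+\tau_j)$. Moreover, $|\widehat h_j|$ equals $1/\eta$ at the residues $k\cdot\mathbf a$, $k\in I_K$, and vanishes elsewhere. So $w=c\lambda$ at these residues and $w=0$ elsewhere.

In case (a), Lemma \ref{lem:arith} with $\mathcal O=\Z$ and $L=K$ shows that a rational set $\Omega$ contains at most $2C_0KB(\Omega)/N$ of these residues. In case (b), the map $\iota(k_1+ik_2)=k_1+Mk_2$ is a ring homomorphism from $\Z[i]$ to $\Z_N$, since $M^2\equiv-1$. Each nonzero ideal has four generators, so Lemma \ref{lem:arith} with $L=2K^2$ gives the bound $8C_0K^2B(\Omega)/N$. In both cases,
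\[
w(\Omega)\le c\lambda\cdot\frac{2C_0D}N\,B(\Omega)\le2C_0c\,B(\Omega).
\]
Thus condition (i) of Theorem \ref{thm:shape} holds for $c=c_{\mu'}/(2C_0)$. In case (c), we have $W=c\lambda D=c(N-1)$, so condition (ii) holds for large $N$.

Theorem \ref{thm:shape} and \eqref{eq:net} now give $q$ with $\|E\|_{L^\infty}\le6\eta$. Since $\lambda\ge1$, we have $6\eta\le Ce^{-c\lambda}$.
\end{proof}

By Proposition \ref{prop:entropy}, no $c>\log2$ is possible. As $\mu\to0$, we have $\kappa_\mu\to1/6>0.24\log2$, which gives the rate for prime $N$ mentioned in the introduction.

The case $K=1$ can be read as a statement about roots of unity. Let $|\zeta|\le N/5$ and apply Theorem \ref{thm:exp}(a) to $f(t)=\frac4N\operatorname{Re}(\zeta e^{it})$. The first Fourier coefficients of $f$ and $f_q$ are $\frac2N\zeta$ and $\frac2N\sum_{q_n=1}\omega^n$. Hence, for every $N\ge3$, each point of the disc of radius $N/5$ is within $Ce^{-cN}$ of a sum of distinct $N$-th roots of unity, with absolute constants $C,c>0$.

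\subsection{$\varSigma\varDelta$ relations of arbitrary order}

Let $\Delta u_n=u_n-u_{n-1}$, with indices taken modulo $N$. If $y-q=\Delta^mu$ in this cyclic sense, then summation by parts produces none of the boundary terms found in \cite{GKK}.

\begin{theorem}[Periodic states for $m$-th order $\Sigma\Delta$]\label{thm:state}
For every $0<\mu<1$ there is a constant $C$ with the following property. For all $m\ge1$, all $N\ge2$ and every balanced $y\in\R^N$ with $\|y\|_\infty\le\mu$, there are $q\in\{-1,1\}^N$ and $u\in\R^N$ such that
\[
\Delta^mu_n=y_n-q_n\quad\text{for all }n\in\Z_N,\qquad\|u\|_\infty\le(Cm)^m.
\]
\end{theorem}

\begin{proof}
Put $a=C_0m/c_\mu$. Define a real filter $h$ by $\widehat h(0)=0$ and $\widehat h(k)=(a(1-\omega^k))^{-m}$ for $k\ne0$. For $1\le k\le N/2$ we have $|1-\omega^k|\ge4k/N$, so
\[
w(\pm k)\le\bar w(k):=\frac12\log\Big(1+\Big(\frac N{4ak}\Big)^{2m}\Big).
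\]
Rational sets are symmetric and $\bar w$ is decreasing. Lemma \ref{lem:arith} and summation by parts therefore give
\[
w(\Omega)\le\frac{C_0B(\Omega)}N\int_0^\infty2\bar w(x)\,dx=\frac{C_0B(\Omega)}{4a}\cdot\frac\pi{\sin(\pi/2m)}\le c_\mu B(\Omega).
\]
Take $q$ from Theorem \ref{thm:shape} and put $u=a^m\,h*(y-q)$. Since $y-q$ has sum zero, $\Delta^mu=y-q$. Finally, $\|u\|_\infty\le3a^m$.
\end{proof}

The growth $(Cm)^m$ is the same as for G\"unt\"urk's schemes on the line \cite{Gun}. Apart from the value of $C$, it cannot be improved uniformly in $N$. To see this, take $K=1$ and $N=2m+1\ge2/\mu$, so that $\lambda=m$. A cyclic relation $y-q=\Delta^mu$ for the updated samples bounds the reconstruction error by $2(2\pi/N)^m\|u\|_\infty$. Proposition \ref{prop:entropy} with amplitude $\mu/2$ then provides an input for which $\|u\|_\infty\ge\frac\mu{16}(m/2\pi)^m$.

\section{Conclusions and future work}

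We have shown that for amplitudes bounded away from $1$, the constant update of \cite{GKK} removes the only obstruction to exponential accuracy on the circle. This holds for every number of nodes and uniformly in the bandwidth, and it extends to the rank-one lattices of Theorem \ref{thm:exp}.

Three questions remain open. First, our argument does not tell us how to find the bits efficiently, and we do not know whether this is possible in polynomial time. Second, the best constant in the exponent is undetermined. For prime $N$ and small amplitudes it lies between $0.24\log2$ and $\log2$. Third, we have relied on a cyclic symmetry that acts transitively on the nodes. On the sphere and on surfaces of higher genus, fine grids have no such symmetry, and a substitute for it would be needed.

\end{document}
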